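# A Short Proof that the Flattest Solution Generalizes in Linear Diagonal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nacson, Ravichandran, Srebro and Soudry (2022) showed that, in sparse regression with non-centered Gaussian data, the flattest interpolating diagonal linear network has relative test loss $\tilde O(k/N)$. We give a self-contained proof of about one page. It consists of a union bound over a finite set of integer vectors, one variance computation, and a mean–trace bound on the Hessian. It needs no Rademacher complexity, Gaussian comparison, covering argument or singular value estimate. It also reduces the polylogarithmic factor to one logarithm and removes the upper bound on the data mean.

## 1. Introduction

Gradient descent (GD) with step size $\eta$ can rest stably only at minima whose Hessian has top eigenvalue at most $2/\eta$. Large steps therefore favor flat solutions. Nacson et al. (2022) turned this into a generalization guarantee for diagonal linear networks, the model that Woodworth et al. (2020) used to separate the kernel and rich regimes. Their main result, Theorem 5.2, says that on non-centered data the flattest solution learns a sparse predictor at rate $1/N$. Wu & Su (2023) and Even et al. (2023) later compared GD with stochastic GD in such networks.

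The theorem rests on two facts: flat solutions have small $\ell_1$ norm, and interpolators with small $\ell_1$ norm have small test loss. The first is a direct calculation. The difficulty lies in the second, which concerns a continuum of predictors at once.

How much uniform control does the second fact require? We show that it is enough to know the sample variance, up to a constant factor, along each sum of $m$ signed coordinate vectors. There are at most $(2d)^m$ such sums, so a scalar tail bound handles them all. Every error vector is proportional to the expectation of a random sum of this kind, and Jensen's inequality does the rest.

After fixing the setup (Section 2) and reviewing the known proofs (Section 3), we state three lemmas (Section 4) and the theorem (Section 5). Section 6 discusses the sample size condition, and Section 7 outlines the argument. **Appendix A contains the entire proof of the theorem.**

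## 2. Preliminaries: Setup and Flat Solutions

**Notations.** Powers of vectors and the product $\circ$ act coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $e_1,\dots,e_d$ is the standard basis. We write $\hat{\mathbb E}$ for the average over the sample. The sample mean, and the sample variance in direction $v$, are
$$\bar x=\hat{\mathbb E}x,\qquad s(v)=\hat{\mathbb E}\langle v,x-\bar x\rangle^2 .$$

The samples $x_1,\dots,x_N\in\mathbb R^d$ have i.i.d. $\mathcal N(\mu,\sigma^2)$ entries, with $\mu\ne0$ and $\sigma>0$. The labels are $y_n=\langle\beta^\star,x_n\rangle$, where $\beta^\star\neq0$ has at most $k$ nonzero entries. The network with parameters $\theta=(u_+,u_-)\in\mathbb R^{2d}$ computes the linear predictor $\beta=u_+^2-u_-^2$. Its training loss is $\mathcal L(\theta)=\frac12\hat{\mathbb E}(\langle\beta,x\rangle-y)^2$. Its population loss, with $h=\beta-\beta^\star$, is given by
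$$2\mathcal L_{\mathcal D}(\beta)=\mathbb E_x\langle h,x\rangle^2=\sigma^2\|h\|^2+\mu^2\langle h,\mathbf 1\rangle^2. \tag{1}$$

**Definition 2.1.** A *solution* is a point $\theta$ with $\mathcal L(\theta)=0$. Let $\lambda_{\max}(\theta)$ be the top eigenvalue of $\nabla^2\mathcal L(\theta)$, and let $\lambda^\star$ be its infimum over solutions. A solution attaining $\lambda^\star$ is called *flattest*.

Throughout, $\delta\in(0,1)$ is the failure probability, and
$$\zeta=1+\frac{\sigma^2}{\mu^2},\qquad \tau=\log\frac{8d}{\delta}.$$

## 3. Background: Known Routes to the Fast Rate

The error $h$ of an interpolator is orthogonal to every sample. What is needed is a bound of the form $\|h\|^2\lesssim\|h\|_1^2\,\tau/N$ for all such $h$. Estimates of this type go back to Kashin (1977) and Garnaev & Gluskin (1984), and they have been proved in two main ways.

**Bounding a supremum.** Nacson et al. truncate the data and apply the optimistic-rate theorem of Srebro et al. (2010), which rests on local Rademacher complexities. Koehler et al. (2021) treat Gaussian interpolators with the Gaussian minimax theorem. The short proof of the $M^*$ bound (Plan & Vershynin, 2014; Vershynin, 2014) uses symmetrization and the contraction principle. It then needs Gaussian concentration to obtain high probability.

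**Passing through sparse vectors.** Baraniuk et al. (2008) prove a restricted isometry property from a scalar tail bound and a net in each sparse subspace. A further step passes from sparse vectors to the kernel. Closest to our argument are Oliveira (2013, Lemma 5.1) and Lecué & Mendelson (2017, Lemma 2.7), which follow Rudelson & Zhou (2013). They first bound the empirical quadratic form from below on *all* sparse vectors, by PAC-Bayesian and VC arguments respectively. They then extend the bound by Maurey's sampling method (Pisier, 1981).

We keep their second stage and delete the first. Maurey's method produces only finitely many vectors, and the list of possible outcomes does not depend on the data. A bound on all sparse vectors is therefore never needed. Pairing this kind of sampling with a union bound over its outcomes is itself an old device, used for margin bounds by Schapire et al. (1998).

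## 4. Finitely Many Directions Control Both Norm and Error

Let $m=\lfloor N/(4\tau)\rfloor$, and let $\mathcal V$ be the set of sums of $m$ vectors from $\{\pm e_1,\dots,\pm e_d\}$, with repetition allowed. Our first lemma is the only probability estimate in the proof.

**Lemma 4.1.** *If $N\ge4\tau$, then with probability at least $1-\delta$,*
$$(\bar x_i-\mu)^2\le 2\sigma^2\tau/N\quad\text{for all } i\le d, \tag{2}$$
$$\tfrac14\sigma^2\|v\|^2\le s(v)\le3\sigma^2\|v\|^2\quad\text{for all } v\in\mathcal V. \tag{3}$$

Since $me_i\in\mathcal V$, Eq. (3) includes the bounds $\sigma^2/4\le s(e_i)\le3\sigma^2$. The other two lemmas are deterministic.

**Lemma 4.2.** *Suppose $N\ge4\tau$ and (2), (3) hold. Then every $h$ orthogonal to $x_1,\dots,x_N$ satisfies*
$$\mathbb E_x\langle h,x\rangle^2\le\frac{98\,\sigma^2\tau}{N}\,\|h\|_1^2 .$$

**Lemma 4.3.** *Suppose $N\ge8\zeta\tau$ and (2), (3) hold. Then a flattest solution exists, and*
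$$\mu^2\|\beta\|_1\le\lambda_{\max}(\theta)\ \text{ for every solution }\theta,\qquad \lambda^\star\le12\,\zeta\mu^2\|\beta^\star\|_1 .$$

The Hessian inequality behind Lemma 4.3 is due to Nacson et al. (2022, Lemma 4.1). We rederive it in Appendix A.3.

## 5. How Well Does the Flattest Solution Generalize?

Lemma 4.3 bounds the $\ell_1$ norm of the error, and Lemma 4.2 converts that bound into test loss.

**Theorem 5.1.** *Let $N\ge8\zeta\log(8d/\delta)$. With probability at least $1-\delta$, a flattest solution exists, and the predictor $\tilde\beta$ of every flattest solution satisfies*
$$\frac{\mathcal L_{\mathcal D}(\tilde\beta)}{\mathcal L_{\mathcal D}(0)}\le C\,\frac{\zeta^2k\log(8d/\delta)}{N},\qquad C=98\cdot13^2. \tag{4}$$

**Connection to the original theorem.** Theorem 5.2 of Nacson et al. assumes $\mu=O(\sigma)$ and gives the bound $O(\zeta^2k\,\mathrm{polylog}(dN/\delta)/N)$. It inherits a sample size condition from their Lemma 5.1, which includes $N=\Omega(\sigma^2\mu^{-2}\log(d/\delta))$. When $\mu=O(\sigma)$ we have $\zeta=O(\sigma^2/\mu^2)$, so our condition is that same requirement with an explicit constant.

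Theorem 5.1 therefore gives their result at full strength, with the same dependence on $\zeta$, $k$ and $N$. It also allows arbitrarily large $|\mu|$. The factor $\log(dN)\log(d/\delta)\log^3N$ in their Eq. (55) becomes a single logarithm.

**Connection to the step size.** A solution is *Lyapunov stable* if GD stays arbitrarily close to it whenever it starts close enough. The same lemmas apply to all such solutions.

**Corollary 5.2.** *Under the hypothesis of Theorem 5.1, the following holds with probability at least $1-\delta$. For every $\rho\ge1$ and every step size $\eta$ with $\eta\lambda^\star\ge2/\rho$, the predictor of every Lyapunov stable solution satisfies (4) with $C$ replaced by $\rho^2C$.*

Under the two assumptions that Nacson et al. make on the convergence of GD, the case $\rho=1$ gives their Corollary 5.5.

## 6. The Effect of the Sample Size

The original theorem does not repeat the sample size condition in its statement, so one may ask whether the condition is needed. The next proposition shows that its dependence on $\zeta$ can be removed, but that some lower bound on $N$ is necessary. The proof of Theorem 5.1 does not use it.

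**Proposition 6.1.**

*(i) If only $N\ge4\tau$, the conclusion of Theorem 5.1 holds with right-hand side $10^6\,\zeta^2k\tau^3/N$.*

*(ii) Let $N=1$, $\mu=\sigma=1$ and $\beta^\star=e_1$. For all large $d$, we have $\mathcal L_{\mathcal D}(\tilde\beta)/\mathcal L_{\mathcal D}(0)\ge d/2$ with probability at least $1/3$.*

## 7. Generalization Result Proof Outline

The central step is Lemma 4.2. Given an error vector with $\|h\|_1=1$, we draw $m$ independent signed coordinate vectors, each with mean $h$, and add them to obtain $v\in\mathcal V$.

In Euclidean norm the draws reinforce each other, so $\mathbb E\|v\|^2\ge m^2\|h\|^2$. On the training data each draw has mean zero, because $h$ is orthogonal to the samples. Only their variances add, so $\mathbb E\,s(v)\lesssim m\sigma^2$. But $s(v)$ and $\sigma^2\|v\|^2$ are comparable on $\mathcal V$, which forces $\|h\|^2\lesssim1/m$.

Comparability within a constant factor fails in a given direction with probability $e^{-\Omega(N)}$. The union bound therefore permits $m\asymp N/\tau$, and this gives the rate $1/N$.

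## 8. Conclusion

The generalization theorem for flattest diagonal linear networks follows from the distribution of the mean and variance of a scalar Gaussian sample. Lemma 4.2 is a classical type of estimate, and the sampling method is Maurey's. The simplification comes from imposing concentration only on the vectors that the sampling can produce. This removes the stage, present in each proof reviewed in Section 3, that establishes concentration over an infinite set. Like the original theorem, our result describes the flattest solutions and does not prove that GD converges to them.

## References

Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28(3):253–263, 2008.

Bof, N., Carli, R., and Schenato, L. Lyapunov theory for discrete time systems. arXiv:1809.05289, 2018.

Even, M., Pesme, S., Gunasekar, S., and Flammarion, N. (S)GD over diagonal linear networks: Implicit regularisation, large stepsizes and edge of stability. arXiv:2302.08982, 2023.

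Garnaev, A. and Gluskin, E. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR*, 277, 1984.

Kashin, B. S. The widths of certain finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41(2):334–351, 1977.

Koehler, F., Zhou, L., Sutherland, D. J., and Srebro, N. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. In *NeurIPS*, 2021.

Lecué, G. and Mendelson, S. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.*, 19, 2017. Numbering as in arXiv:1401.2188.

Nacson, M. S., Ravichandran, K., Srebro, N., and Soudry, D. Implicit bias of the step size in linear diagonal neural networks. In *ICML*, PMLR 162, 2022.

Oliveira, R. I. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

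Plan, Y. and Vershynin, R. Dimension reduction by random hyperplane tessellations. *Discrete & Computational Geometry*, 51, 2014.

Rudelson, M. and Zhou, S. Reconstruction from anisotropic random measurements. *IEEE Trans. Inform. Theory*, 59, 2013.

Schapire, R. E., Freund, Y., Bartlett, P., and Lee, W. S. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26, 1998.

Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. In *NeurIPS*, 2010.

Vershynin, R. Estimation in high dimensions: A geometric perspective. arXiv:1405.5103, 2014.

Woodworth, B., Gunasekar, S., Lee, J. D., Moroshko, E., Savarese, P., Golan, I., Soudry, D., and Srebro, N. Kernel and rich regimes in overparametrized models. In *COLT*, 2020.

Wu, L. and Su, W. J. The implicit regularization of dynamical stability in stochastic gradient descent. In *ICML*, 2023.

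## A. Proof of Lemmas 4.1–4.3 and Theorem 5.1

### A.1. Proof of Lemma 4.1

Since $\bar x_i\sim\mathcal N(\mu,\sigma^2/N)$, the Gaussian tail bound shows that (2) fails with probability at most $2de^{-\tau}=\delta/4$.

Eq. (3) is trivial for $v=0$. For fixed $v\ne0$, the numbers $\langle v,x_n\rangle$ are i.i.d. Gaussian with variance $\sigma^2\|v\|^2$. Hence $Z=Ns(v)/(\sigma^2\|v\|^2)$ has the $\chi^2_{N-1}$ distribution, and $\mathbb Ee^{tZ}=(1-2t)^{-(N-1)/2}$ for $t<1/2$. Markov's inequality with $t=1/4$ and $t=-1$ gives
$$\mathbb P(Z>3N)+\mathbb P(Z<N/4)\le 2^{N/2}e^{-3N/4}+3^{-(N-1)/2}e^{N/4}\le3e^{-N/4}\le 3e^{-m\tau},$$
where we used $2<e<3$. Since $|\mathcal V|\le(2d)^m$ and $m\ge1$, Eq. (3) fails with probability at most $3(2de^{-\tau})^m\le3\delta/4$. ∎

### A.2. Proof of Lemma 4.2

Fix the data, and assume by homogeneity that $\|h\|_1=1$. Let $\xi_1,\dots,\xi_m$ be independent, each equal to $\operatorname{sign}(h_i)e_i$ with probability $|h_i|$. Then $v=\sum_j\xi_j$ lies in $\mathcal V$ and has mean $mh$.

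For each $n$, the variables $\langle\xi_j,x_n-\bar x\rangle$ are independent with mean $\langle h,x_n-\bar x\rangle=0$, so their second moments add. Averaging over $n$ gives $\mathbb E_\xi\, s(v)=m\sum_i|h_i|\,s(e_i)$. By Jensen's inequality and (3),
$$\sigma^2m^2\|h\|^2\le\sigma^2\,\mathbb E_\xi\|v\|^2\le4\,\mathbb E_\xi\, s(v)=4m\sum_i|h_i|\,s(e_i)\le12\,m\sigma^2 .$$
As $m\ge N/(8\tau)$, we get $\sigma^2\|h\|^2\le96\sigma^2\tau/N$.

Moreover, $\langle h,\bar x\rangle=0$ and (2) give
$$\mu^2\langle h,\mathbf 1\rangle^2=\langle h,\mu\mathbf 1-\bar x\rangle^2\le2\sigma^2\tau/N .$$
Adding the two bounds as in (1) proves the lemma. ∎

### A.3. Proof of Lemma 4.3

At a solution the residuals vanish, so the Hessian is $H=\hat{\mathbb E}\,gg^\top$, where $g=\nabla_\theta\langle\beta,x\rangle=2(u_+\circ x,\,-u_-\circ x)$. Covariance matrices are positive semidefinite, so $H\succeq(\hat{\mathbb E}g)(\hat{\mathbb E}g)^\top$. With $a=u_+^2+u_-^2$, this gives
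$$4\sum_ia_i\bar x_i^2=\|\hat{\mathbb E}g\|^2\le\lambda_{\max}(\theta)\le\operatorname{tr}H=4\sum_ia_i\big(\bar x_i^2+s(e_i)\big). \tag{5}$$

By (2) and $N\ge8\zeta\tau$, we have $|\bar x_i-\mu|\le|\mu|/2$. Hence
$$4\bar x_i^2\ge\mu^2,\qquad \bar x_i^2+s(e_i)\le3\mu^2+3\sigma^2=3\zeta\mu^2 .$$
The left side of (5) now gives $\lambda_{\max}(\theta)\ge\mu^2\|\theta\|^2\ge\mu^2\|\beta\|_1$. The right side, at the solution $u_\pm=\sqrt{\max(\pm\beta^\star,0)}$ where $a_i=|\beta^\star_i|$, gives $\lambda^\star\le12\zeta\mu^2\|\beta^\star\|_1$. Finally, $\lambda_{\max}$ is continuous and at least $\mu^2\|\theta\|^2$ on the closed set of solutions, so it attains its infimum. ∎

### A.4. Proof of Theorem 5.1

Work on the event of Lemma 4.1. Lemma 4.3 gives $\|\tilde\beta\|_1\le12\zeta\|\beta^\star\|_1$, so $h=\tilde\beta-\beta^\star$ satisfies
$$\|h\|_1\le13\zeta\|\beta^\star\|_1\le13\zeta\sqrt k\,\|\beta^\star\| .$$
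Both predictors interpolate, so $h$ is orthogonal to the samples. By Lemma 4.2 and (1),
$$2\mathcal L_{\mathcal D}(\tilde\beta)\le C\,\frac{\zeta^2k\tau}{N}\,\sigma^2\|\beta^\star\|^2\le C\,\frac{\zeta^2k\tau}{N}\cdot2\mathcal L_{\mathcal D}(0).\qquad∎$$

## B. Proof of Corollary 5.2 and Proposition 6.1

### B.1. Proof of Corollary 5.2

We use the standard linearization criterion: at a Lyapunov stable fixed point of a smooth map, every eigenvalue of the Jacobian has modulus at most one (see Bof et al., 2018). For GD the Jacobian is $I-\eta H$, so $\lambda_{\max}(\theta)\le2/\eta\le\rho\lambda^\star$. Lemma 4.3 then gives $\|\beta-\beta^\star\|_1\le13\rho\zeta\|\beta^\star\|_1$, and we conclude as in A.4. ∎

The same criterion and the left side of (5) give $4\sum_i|\beta_i|\bar x_i^2\le4\sum_ia_i\bar x_i^2\le2/\eta$ for arbitrary data. This recovers Theorem 4.2 of Nacson et al.

### B.2. Proof of Proposition 6.1

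(i) Work on the event of Lemma 4.1. Eq. (5) holds for every $N$. By (2) and $s(e_i)\ge\sigma^2/4$,
$$\mu^2\le2\bar x_i^2+\frac{4\sigma^2\tau}{N}\le2\bar x_i^2+\frac{16\tau}{N}s(e_i).$$
Multiply by $a_i$ and sum over $i$. Using (5) and $\operatorname{rank}H\le N$, every solution satisfies
$$\mu^2\|\beta\|_1\le\mu^2\|\theta\|^2\le\tfrac12\lambda_{\max}(\theta)+\frac{4\tau}{N}\operatorname{tr}H\le5\tau\lambda_{\max}(\theta).$$
In particular, a flattest solution exists.

Since $N\ge4\tau$, we also have $\bar x_i^2+s(e_i)\le2\mu^2+4\sigma^2\le4\zeta\mu^2$. As in A.3, this gives $\lambda^\star\le16\zeta\mu^2\|\beta^\star\|_1$. Thus $\|\tilde\beta-\beta^\star\|_1\le81\zeta\tau\|\beta^\star\|_1$. We conclude as in A.4, using $98\cdot81^2<10^6$.

(ii) Call the single sample $z$. Let $j$ minimize $|z_j|$; almost surely $j$ is unique and $z_j\neq0$. The Hessian has rank one and $\langle\beta,z\rangle=z_1$, so every solution satisfies
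$$\lambda_{\max}(\theta)=4\sum_ia_iz_i^2\ge4|z_j|\sum_i|\beta_iz_i|\ge4|z_jz_1| .$$
Equality is attainable and forces $\beta$ to be supported on $j$. Hence $\tilde\beta=(z_1/z_j)e_j$.

Now $\mathbb P(z_1\ge1)=1/2$, while $\mathbb P(|z_j|>d^{-1/2})\le(1-cd^{-1/2})^d\to0$ for an absolute constant $c>0$. So for large $d$, with probability at least $1/3$, both $z_1\ge1$ and $|z_j|\le d^{-1/2}$ hold. In that case $j\ne1$, and (1) gives $\mathcal L_{\mathcal D}(\tilde\beta)\ge d/2$ and $\mathcal L_{\mathcal D}(0)=1$. ∎
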